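\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{open}}
\newcommand{\cv}{\mathrm{cov}}

\title{Static Prices with Uniform Rationing\\ in Stationary Trading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary with \(C\) storage slots per item faces Poisson streams of
sellers, buyers, and exchangers. An exchanger takes one unit of one item and
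hands in one unit of another, so value may pass through arbitrarily long chains
of inventories. We show that the resulting loss in gains from trade is bounded
independently of the size and shape of the network.

The intermediary buys an opening stock, posts one fixed price per item for both
directions of trade, and rations orders. Agents order without seeing the stock
and randomize as prescribed when indifferent. If each agent buys, sells, or
exchanges a single unit, prices from one linear program earn in equilibrium at
least \(\max\{1/4,\,1-9/(C+2)\}\) of the gain of a prophet with unlimited
storage. The constant \(1/4\) at \(C=1\) and the order \(1/C\) of the loss are
optimal among all online policies. If, in addition, each agent is interested in
only one trade, the stock can be public. When buyers have XOS valuations over
bundles, we prove that there are equilibrium prices earning at least
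\(\max\{3-2\sqrt2,\,1-16/C\}\). All of these guarantees rest on rationing rules
that fill every order with exactly the same probability, on every network.
\end{abstract}

\section{Introduction}

Storage lets people trade without meeting. Cohen~\cite{Cohen26} recently showed
how little of it is needed when goods pass from sellers to buyers through an
intermediary. With one slot per item, fixed prices common to both sides earn
half of the long-run gains from trade of a prophet with unlimited storage. This
holds even for buyers with \emph{XOS} valuations, which are maxima of
nonnegative additive functions.

In that model each unit visits one inventory. Many goods are instead moved,
processed, or traded in several times before they reach a final user. Each such
step needs stock in one inventory and room in another. We ask whether a fixed
amount of storage per item still suffices, or whether the losses compound along
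the chain. They do not compound, and fixed common prices can still coordinate
the market when they are combined with a suitable rationing rule.

\paragraph*{A motivating application.}
Take the electronics reuse service described in~\cite{Cohen26}, and let it deal
with repairers and trade-in customers as well. A repairer takes a broken phone
and hands in a working one. A customer takes a newer model and hands in an older
one, which the next customer may want in turn. A courier takes a unit from one
branch and delivers it to another. We call all of these agents
\emph{exchangers}. Under common prices, an agent who takes item \(i\) and hands
in item \(j\) pays \(p_i-p_j\).

\paragraph*{Why exchanges are difficult.}
The proof in~\cite{Cohen26} works state by state, because an item can always be
bought or sold. Exchanges have no such property. On a production line whose
first half is empty and whose second half is full, no exchange has both an input
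and room for its output. Discarding units to clear a blockage does not help in
general. If raw material costs \(1\) and the final product is worth
\(1+\delta\), then wasting a \(\delta\) fraction of the units erases the entire
gain. We need to preserve a fixed fraction of the flow through every part of the
network while conserving units exactly.

\paragraph*{Uniform rationing.}
We let agents place orders without seeing the stock. The intermediary fills some
orders and declines others, and only completed trades are paid for. Suppose that
in steady state every order is filled with the \emph{same} probability
\(\beta\). An agent choosing among single trades then ranks them as if there
were no rationing. Market-clearing prices continue to balance supply and demand,
and all values and costs are multiplied by \(\beta\). The pricing problem thus
becomes a question about finite buffers: how large can a uniform fill
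probability be on an arbitrary network?

\paragraph*{Two models.}
In an \emph{arc market}, each agent has a menu of single-unit purchases, sales,
and exchanges, and can complete at most one. An \emph{XOS market} also has buyers
with XOS valuations over bundles, and so contains the markets
of~\cite{Cohen26}. In both models arrivals are Poisson, disposal is free, and
every item has some seller. The intermediary buys an opening stock once, and
indifferent agents randomize as prescribed.

\subsection{Our contributions}

Unless we say otherwise, ratios compare long-run gain with that of a clairvoyant
intermediary who has unlimited storage and dictates all trades.

\begin{theorem}[Informal result for arc markets]
In every arc market with capacity \(C\) and hidden stock, static common prices
and a rationing rule earn in equilibrium a fraction at least
\[
\max\Bigl\{\frac14,\ 1-\frac9{C+2}\Bigr\}
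\]
of the benchmark. The prices come from one linear program, and the rule depends
only on \(C\). For \(C=1\), no online policy can guarantee more than \(1/4\),
even against a prophet with the same capacity.
\end{theorem}

A single item already forces a loss of \(1/(C+1)\)~\cite{Cohen26}. An arbitrary
network therefore needs only a constant factor more storage per item than a
single item does. The rule looks only at the stocks of the two items in an
order. It makes the stocks of all items independent in steady state, with a
distribution that we design.

Bundle orders remove several items at once and destroy this independence. We
restore enough of it by running the same rule on a fictitious inventory, the
\emph{ledger}, and following the slots in which the real stock differs from it.

\begin{theorem}[Informal result for XOS markets]
In every XOS market with capacity \(C\) and hidden stock, there exist static
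common prices, a rationing rule, and an equilibrium that earn a fraction at
least
\[
\max\Bigl\{3-2\sqrt2,\ 1-\frac{16}{C}\Bigr\}
\]
of the benchmark. For \(C=1\), no online policy can guarantee more than
\(97/390<1/4\).
\end{theorem}

Here the prices come from a fixed-point theorem, and we do not give an efficient
algorithm for them. Without exchangers, the same argument gives the optimal
ratio \(C/(C+1)\) (Corollary~\ref{cor:no-exchange}). Cohen asks for such a
guarantee when buyers choose from the visible stock. Our corollary concerns
hidden stock and does not answer that question.

The stock need not always be hidden. Call an agent \emph{single-minded} if its
menu consists of one single-unit trade.

\begin{theorem}[Informal result for visible stock]
If all agents are single-minded, the arc-market guarantee holds with public
stock. For \(C=1\), static common prices then earn the optimal fraction \(1/4\)
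with no rationing: every order that finds stock and room is executed.
\end{theorem}

\subsection{Related work}

\paragraph*{Stationary prophets and trading.}
We take the objective, the benchmark, and the idea of common prices from
Cohen~\cite{Cohen26}. His rate-balance principle, which equalizes the purchase
and sale rates of one item, is the starting point for uniform rationing.
Stationary prophet inequalities with free, perishable supply were studied by
Kessel et al.~\cite{KSSW22} and by Patel and Wajc~\cite{PW24}. Trading
prophets~\cite{CCDHOS23,AGWZ26} buy and sell an asset over a finite horizon.
These models have no exchangers. Hatfield et al.~\cite{HKNOW13} study
competitive prices in trading networks, without random arrivals or storage.

\paragraph*{XOS posted prices.}
Our use of supporting additive clauses follows Feldman, Gravin, and
Lucier~\cite{FGL15}. Choosing prices together with the inventory distribution
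they induce follows the fixed-point approach of~\cite{Cohen26}. Chawla et
al.~\cite{CDHW25} study how one-shot pricing guarantees improve with supply. In
that setting, with adversarial order, Huang~\cite{Huang26} shows that static
item prices cannot beat \(1/2\) at any supply.

\paragraph*{Vehicle sharing and finite buffers.}
A ride in a vehicle-sharing system is an exchange between two stations.
Waserhole and Jost~\cite{WJ16} and Banerjee, Freund, and Lykouris~\cite{BFL22}
use balanced flows and product-form distributions to obtain pricing guarantees,
with no limit on parking at a station. Elmachtoub and Shi~\cite{ES26} give tight
guarantees for static prices in vehicle sharing. Fricker and Tibi~\cite{FT17}
obtain product forms with finite parking through state-dependent routing.
Backpressure policies handle finite buffers~\cite{GLS07,KQ19}, with buffer sizes
or additive losses that depend on the size of the network. For tandem lines with
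blocking, Martin~\cite{Martin02} shows that throughput stays positive as the
line grows. Our guarantees hold for every network and for each trade in it, so
they apply to objectives with terms of both signs.

\paragraph*{Particle systems.}
For one slot, our arc rule is Spitzer's exclusion process~\cite{Spitzer70}. Its
Bernoulli stationary measures and its maximal current \(1/4\) are classical; see
also~\cite{DEHP93}. For larger capacities it is a misanthrope process. The
product-form criterion for these processes is due to
Cocozza-Thivent~\cite{CT85}; see also Evans and Waclaw~\cite{EW14}. What we add
is a solution on \(\{0,\ldots,C\}\) whose rates are at most one and have mean
\(1-O(1/C)\). Compactly supported product laws that change little under small
shifts also appear in recent work on discrepancy~\cite{KL26}. Our treatment of
bundles borrows two standard devices: tagged particles, and dummy events that
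make a queue quasi-reversible in the sense of Kelly~\cite{Kelly79}.

\subsection{Organization}

Section~\ref{sec:arc} defines the model, reduces pricing to uniform rationing,
and treats arc markets. Section~\ref{sec:xos} adds XOS buyers.
Section~\ref{sec:visible} treats visible stock, compares the guarantees, and
lists open problems.

\section{Uniform rationing in arc markets}
\label{sec:arc}

\subsection{Model and flow benchmark}

The items are \(M=\{1,\ldots,m\}\), each with capacity \(C\ge1\). If capacities
differ, we use the smallest. The symbol \(0\) stands for no item. An \emph{arc}
is an ordered pair \((i,j)\) of distinct elements of \(M\cup\{0\}\). When it is
executed, the intermediary gives up a unit of \(i\) and receives a unit of
\(j\). We call \((0,j)\) a \emph{purchase}, \((i,0)\) a \emph{sale}, and every
other arc an \emph{exchange}.

An \emph{order} is an arc or a nonempty bundle \(S\subseteq M\) that an agent
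asks to buy. We identify the sale \((i,0)\) with the bundle \(\{i\}\). Let
\(\Delta^o\in\mathbb Z^m\) be the change in stock when order \(o\) is filled
completely.

There are finitely many agent types \(k\), arriving in independent Poisson
streams of rates \(\gamma_k>0\). Type \(k\) has a set \(O_k\) of possible orders
and a value \(v_k(o)\) for each. An agent trades at most once, and not trading
has value zero. There are two kinds of types.
\begin{itemize}
\item For an \emph{arc type}, \(O_k\) is a set of arcs and the values are
arbitrary reals, with costs written as negative values. The type is
\emph{single-minded} if \(|O_k|=1\).
\item For an \emph{XOS buyer}, \(O_k\) is the set of bundles and \(v_k\) is a
maximum of finitely many nonnegative additive functions.
\end{itemize}
An arc market has only arc types, and an XOS market may have both kinds. We
assume that each purchase \((0,j)\) belongs to some \(O_k\). The intermediary
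may discard units for free.

The gain \(G\) of a policy is the limit inferior, as \(T\to\infty\), of \(1/T\)
times the expected total value of the trades completed by time \(T\). Let
\(\OPT\) be the supremum of \(G\) over clairvoyant policies that start empty and
have unlimited storage. The flow relaxation is
\begin{equation}
\LP=\max\Bigl\{\sum_{k}\sum_{o\in O_k}y_{ko}v_k(o):\
y\ge0,\quad \sum_{o}y_{ko}\le\gamma_k\ \ \forall k,\quad
z(y):=\sum_{k,o}y_{ko}\Delta^o\ge0\Bigr\}.
\label{eq:lp}
\end{equation}
Here \(z_j(y)\) is the rate at which item \(j\) is discarded. Given a policy that
starts empty, let \(Ty_{ko}\) be the expected number of type-\(k\) agents whose
completed trade by time \(T\) is \(o\). This \(y\) is feasible, because the final
stock and the number of discarded units are nonnegative. Hence \(\OPT\le\LP\).

Let \(y\) be optimal, and let \(p\in\R_+^m\) be optimal dual multipliers for the
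constraints \(z(y)\ge0\). Complementary slackness gives the following property,
whatever the objective coefficients are.
\begin{quote}
\textbf{(CS)} Let type \(k\) choose \(o\) with probability \(y_{ko}/\gamma_k\)
and leave otherwise. Then it uses only options that maximize
\(v_k(o)+p\cdot\Delta^o\), where leaving counts as zero. Moreover,
\(p_jz_j(y)=0\) for every item \(j\).
\end{quote}

\subsection{From uniform fill probabilities to prices}

Fix a set of permitted orders that contains every \(O_k\). We use three such
sets: all arcs, all orders, and all purchases together with all bundles. An
\emph{order flow} \(f\) gives a rate \(f_o\ge0\) to each permitted order. It is
\emph{balanced} if \(\sum_of_o\Delta^o=0\). Each of the three sets carries a
strictly positive balanced flow. For the first, give every arc rate one. For the
others, give each purchase rate \(2^{m-1}\) and every other order rate one.

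A feasible \(y\) defines a balanced flow \(f(y)\), linear in \(y\). The agents
place order \(o\) at rate \(\sum_ky_{ko}\). In addition, the intermediary itself
places the order \((j,0)\) at Poisson rate \(z_j(y)\), and discards whatever that
order delivers.

A \emph{fill rule} has finitely many states, each of which determines a stock
vector in \(\{0,\ldots,C\}^M\). When an order arrives, the rule draws what to
execute and its next state, using only the order and its current state. An arc
is executed entirely or not at all, while a bundle may be filled in part. The
rule may also change state when private Poisson clocks ring, at rates linear in
\(f\). Under Poisson orders of rates \(f\), its state is therefore a Markov chain
whose generator \(Q(f)\) is linear in \(f\).

A distribution on the states is \emph{\(\beta\)-uniform} if, in a state drawn
from it, every permitted arc is executed with probability exactly \(\beta\), and
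every item of every permitted bundle is delivered with probability exactly
\(\beta\). A fill rule is \(\beta\)-uniform if \(Q(f)\) has a \(\beta\)-uniform
stationary distribution for every strictly positive balanced \(f\).

\paragraph*{The mechanism.}
The intermediary posts \(p\in\R^m_+\) and runs a fill rule. An arriving agent,
who sees neither the state nor the history, places one order or leaves. It pays
\(p_i\) for each unit of \(i\) that it receives and is paid \(p_j\) for a unit of
\(j\) that it hands in.

An \emph{equilibrium} consists of prices \(p\), feasible order rates \(y\), and a
stationary distribution \(\mu\) of \(Q(f(y))\), subject to two conditions. First,
each type uses only options that maximize its expected utility when the state
has law \(\mu\). Second, \(p_jz_j(y)=0\) for all \(j\). Poisson arrivals see the
stationary law~\cite{Wolff82}, so the agents' beliefs are correct. By the second
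condition, cash plus the posted-price value of the stock stays constant while
the mechanism runs.

Before opening, the intermediary fills all slots, buying outside the posted
prices if necessary, and then discards down to a state drawn from \(\mu\). This
takes finite expected time and has bounded cost, so it does not affect \(G\).

\begin{lemma}[Uniform rationing yields prices]
\label{lem:prices}
Every \(\beta\)-uniform fill rule with \(\beta>0\) has an equilibrium with
\(G\ge\beta\,\LP\). In an arc market, one may take for \(y\) and \(p\) any optimal
primal and dual solutions of~\eqref{eq:lp}.
\end{lemma}

\begin{proof}
Let \(\mathcal U\) be the set of \(\beta\)-uniform distributions. It is cut out
of a simplex by linear equations, so it is compact and convex. For balanced
\(f\), put
\[
\mathcal U(f)=\{\mu\in\mathcal U:\mu Q(f)=0\}.
\]
This set is convex. It is also nonempty: add \(\varepsilon\) times a strictly
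positive balanced flow to \(f\), choose a \(\beta\)-uniform stationary
distribution, and take a limit point as \(\varepsilon\downarrow0\).

For \(\mu\in\mathcal U\), define \(v_k^\mu(o)\) so that \(\beta v_k^\mu(o)\) is
the expected value to type \(k\) of placing order \(o\) in a state drawn from
\(\mu\). This is linear in \(\mu\). For an arc type, \(v_k^\mu=v_k\). For an XOS
buyer and a bundle \(S\), choose an additive function \(w\le v_k\) with
\(w(S)=v_k(S)\). The delivered set \(S'\) satisfies
\[
\E[v_k(S')]\ge\E[w(S')]=\beta v_k(S),
\]
so \(v_k^\mu\ge v_k\). In both cases the expected utility of order \(o\) is
\begin{equation}
\beta\bigl(v_k^\mu(o)+p\cdot\Delta^o\bigr).
\label{eq:utility}
\end{equation}

Let \(\mathcal Y(\mu)\) be the set of optimal solutions of~\eqref{eq:lp} with
\(v^\mu\) in place of \(v\). Consider the correspondence
\[
(y,\mu)\longmapsto\mathcal Y(\mu)\times\mathcal U(f(y))
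\]
on the product of the feasible polytope and \(\mathcal U\). Its values are
nonempty and convex, and its graph is closed. By Kakutani's
theorem~\cite{Kakutani41} it has a fixed point \((y,\mu)\). Take \(p\) from the
dual of the program with values \(v^\mu\). By (CS) and~\eqref{eq:utility},
\((p,y,\mu)\) is an equilibrium. Its gain is
\[
\beta\sum_{k,o}y_{ko}v_k^\mu(o)\ge\beta\,\LP,
\]
because \(y\) is optimal for \(v^\mu\) and \(v^\mu\ge v\). In an arc market
\(v^\mu=v\) for every \(\mu\), so any optimal \(y\) and any
\(\mu\in\mathcal U(f(y))\) form a fixed point.
\end{proof}

\subsection{A local rule with independent inventories}

We choose the inventory distribution first and derive the acceptance
probabilities from it. Fix an integer \(B\ge1\) and a probability vector \(\pi\)
with positive entries on \(\{0,\ldots,B\}\). Put \(\pi_n=0\) for all other
integers \(n\). Call a pair \((\pi,g)\) \emph{admissible} if \(\pi\) is
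log-concave, \(g_0<g_1\le\cdots\le g_B\), and
\begin{equation}
g_n-g_r\le1-\frac{\pi_{n+1}\pi_{r-1}}{\pi_n\pi_r}
\qquad\text{whenever }0\le r<n\le B.
\label{eq:admissible}
\end{equation}
Let \(D(n,r)=\pi_n\pi_r(g_n-g_r)\), with \(D(n,r)=0\) if either index is out of
range. For all integers \(n,r\), define
\[
F(n,r)=\sum_{t\ge0}D(n+t,r-t),\qquad J(n)=\sum_rF(n,r).
\]
By construction,
\begin{equation}
F(n,r)-F(n+1,r-1)=D(n,r).
\label{eq:difference}
\end{equation}
Finally, for \(N\) distributed as \(\pi\), let
\(\alpha=\operatorname{Cov}(N,g_N)\).

\begin{lemma}
\label{lem:flux}
Every admissible pair has the following properties.
\begin{enumerate}
\item[(a)] \(F(n,r)=F(r+1,n-1)\) and \(0\le F(n,r)\le\pi_n\pi_r\) for all
integers \(n,r\). In particular, \(F(n,r)=0\) unless \(1\le n\le B\) and
\(0\le r\le B-1\).
\item[(b)] \(\sum_{n,r}F(n,r)=\alpha\).
\item[(c)] \(\sum_nF(n,r)=J(r+1)\) and \(0<J(r+1)\le\pi_r\) for \(0\le r<B\).
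\end{enumerate}
\end{lemma}

\begin{proof}
Since \(D\) is antisymmetric, \(\sum_{t\in\mathbb Z}D(n+t,r-t)=0\). Therefore
\[
F(n,r)=-\sum_{t\ge1}D(n-t,r+t)=\sum_{t\ge1}D(r+t,n-t)=F(r+1,n-1).
\]
For all integers \(n>r\), we have
\[
0\le D(n,r)\le\pi_n\pi_r-\pi_{n+1}\pi_{r-1}.
\]
If both indices are in range, this is admissibility. Otherwise \(n>B\) or
\(r<0\), and all terms vanish. Summing along the pairs \((n+t,r-t)\) gives
\(0\le F(n,r)\le\pi_n\pi_r\) for \(n>r\). If \(n\le r\), then \(r+1>n-1\), and
\[
0\le F(n,r)=F(r+1,n-1)\le\pi_{r+1}\pi_{n-1}\le\pi_n\pi_r
\]
by log-concavity. Thus \(F(n,r)\) is at most both \(\pi_n\pi_r\) and
\(\pi_{r+1}\pi_{n-1}\), which gives the stated support and proves (a).

Multiply~\eqref{eq:difference} by \(n\) and sum over all \(n,r\). The left side
becomes \(\sum F(n,r)\), and the right side becomes
\(\E[Ng_N]-\E[N]\E[g_N]\). This proves (b). The identity and the upper bound in
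(c) follow from (a). Positivity holds because
\(J(r+1)\ge F(r+1,0)=D(r+1,0)>0\).
\end{proof}

\paragraph*{The local rule.}
When the order \((i,j)\) arrives, let \(n\) be the stock of \(i\) and \(r\) the
stock of \(j\). If an endpoint is \(0\), draw its ``stock'' afresh from \(\pi\).
Execute the order with probability
\[
\frac{F(n,r)}{\pi_n\pi_r}.
\]
By Lemma~\ref{lem:flux}(a), this is a probability, and all stocks stay in
\(\{0,\ldots,B\}\). The next proof is the standard misanthrope
calculation~\cite{CT85}, with the outside node included.

\begin{proposition}
\label{prop:product}
For every balanced flow on arcs, the product distribution
\(\Pi(\eta)=\prod_{j\in M}\pi_{\eta_j}\) is stationary for the local rule and is
\(\alpha\)-uniform.
\end{proposition}

\begin{proof}
Fix a stock vector \(\eta\). Put \(h_j=g_{\eta_j}\) for \(j\in M\) and
\(h_0=\E[g_N]\). By~\eqref{eq:difference}, the net rate at which an exchange
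\((i,j)\) brings probability into \(\eta\) is
\[
f_{ij}\,\bigl(F(\eta_i+1,\eta_j-1)-F(\eta_i,\eta_j)\bigr)
\prod_{\ell\ne i,j}\pi_{\eta_\ell}
=f_{ij}\,\Pi(\eta)\,(h_j-h_i).
\]
For a purchase or a sale, sum~\eqref{eq:difference} over all integer values of
the outside index. The net rate is again \(f_{ij}\Pi(\eta)(h_j-h_i)\). Inflow
equals outflow at every item, and hence also at \(0\). So
\(\sum_{i,j}f_{ij}(h_j-h_i)=0\), and \(\Pi\) is stationary.

Under \(\Pi\), the two levels used by any order are independent with law \(\pi\).
The order is therefore executed with probability \(\sum_{n,r}F(n,r)=\alpha\).
\end{proof}

For \(B=1\) and \(0<\rho<1\), the pair \(\pi=(1-\rho,\rho)\), \(g=(0,1)\) is
admissible. We call it the \emph{Bernoulli pair}. It has
\(\alpha=J(1)=\rho(1-\rho)\), and its rule executes every exchange that finds
stock and room.

\subsection{Choosing the inventory distribution}

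For large \(B\) we need \(\alpha\) close to one. Condition~\eqref{eq:admissible}
must then be nearly tight, including for levels \(n\) and \(r\) on opposite sides
of the mode. The squares in the following definition of \(g\) achieve this.

\begin{lemma}
\label{lem:tent}
For every \(B\ge1\) there is an admissible pair with \(\alpha\ge1-9/(B+2)\).
\end{lemma}

\begin{proof}
For \(0\le n\le B\), put
\[
t_n=\min\{n+1,\ B+1-n\},\qquad W=\sum_{n=0}^Bt_n^2,\qquad \pi_n=\frac{t_n^2}{W}.
\]
The sequence \(t\) is positive and concave, so \(\pi\) is log-concave. Define
\[
L_n=\min\Bigl\{1,\frac{\pi_{n-1}}{\pi_n}\Bigr\},\qquad
R_n=\min\Bigl\{1,\frac{\pi_{n+1}}{\pi_n}\Bigr\},\qquad
g_n=\frac{L_n^2-R_n^2}{2}.
\]
By log-concavity, \(L\) is nondecreasing and \(R\) is nonincreasing. Also
\(L_0=0<L_1\). Hence \(g_0<g_1\le\cdots\le g_B\).

\emph{Admissibility.} Fix \(r<n\), and write \(a=\pi_{n+1}/\pi_n\) and
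\(c=\pi_{r-1}/\pi_r\). We must show \(g_n-g_r\le1-ac\). If \(a,c\le1\), then
\(R_n=a\) and \(L_r=c\), so
\[
g_n-g_r\le1-\frac{a^2+c^2}{2}\le1-ac.
\]
If \(c>1\), then \(L_r=L_n=1\), and log-concavity gives
\(a=R_n\le R_r\le1/c\). Hence
\[
g_n-g_r=\frac{R_r^2-a^2}{2}\le R_r-a\le\frac1c-a\le1-ac.
\]
If \(a>1\), then \(R_r=R_n=1\) and \(c=L_r\le L_n\le1/a\). The same calculation
applies with \(a\) and \(c\) interchanged and \(L_n\) in place of \(R_r\).

\emph{The covariance.} Write
\[
g_n=(L_n-R_n)+\tfrac12\bigl((1-L_n)^2-(1-R_n)^2\bigr).
\]
The mean of \(\pi\) is \(B/2\). Summation by parts and unimodality give
\[
\sum_n\Bigl(n-\frac B2\Bigr)\pi_n(L_n-R_n)
=\sum_{n=0}^{B-1}\min\{\pi_n,\pi_{n+1}\}=1-\max_n\pi_n.
\]
Moreover \(L_{B-n}=R_n\), and \(R_n=1\) for \(n<B/2\). It follows that
\begin{equation}
\alpha=1-\max_n\pi_n-\sum_{B/2<n\le B}\Bigl(n-\frac B2\Bigr)\pi_n(1-R_n)^2.
\label{eq:alpha}
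\end{equation}

For even \(B\), we have \(W=(B+2)((B+2)^2+2)/12\) and \(\max_nt_n=(B+2)/2\). For
odd \(B\), we have \(W=(B+1)(B+2)(B+3)/12\) and \(\max_nt_n=(B+1)/2\). In both
cases
\[
W\ge\frac{(B+1)(B+2)(B+3)}{12},\qquad \max_n\pi_n\le\frac3{B+2}.
\]
For \(n>B/2\), we have \(R_n=(1-1/t_n)^2\), so
\[
\pi_n(1-R_n)^2=\frac{(2t_n-1)^2}{t_n^2W}\le\frac4W.
\]
Since \(\sum_{B/2<n\le B}(n-B/2)\le(B+1)^2/8\), the sum in~\eqref{eq:alpha} is at
most \((B+1)^2/(2W)\le6/(B+2)\).
\end{proof}

\subsection{The guarantee and its tightness}

\begin{theorem}[Arc markets]
\label{thm:arc}
For every \(C\ge1\) there is a local rule, depending only on \(C\), with the
following property. In every arc market, any optimal primal and dual solutions
of~\eqref{eq:lp}, together with \(\Pi\), form a hidden-stock equilibrium with
\[
G\ge\max\Bigl\{\frac14,\ 1-\frac9{C+2}\Bigr\}\,\LP.
\]
For \(C=1\), no online policy can guarantee a ratio above \(1/4\), even with
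single-minded types and against a clairvoyant policy of capacity one.
\end{theorem}

\begin{proof}
Use either the Bernoulli pair with \(\rho=1/2\) or the pair of
Lemma~\ref{lem:tent} with \(B=C\), whichever has the larger \(\alpha\).
Proposition~\ref{prop:product} and Lemma~\ref{lem:prices} give the guarantee.

For tightness, give each item a seller type of cost \(1\) and a buyer type of
value \(1\), both of rate \(\lambda\). Give each ordered pair of distinct items an
exchanger type of value \(1\) and rate \(1\). Call an exchange \((i,j)\)
\emph{clean} if, just before it, \(i\) is in stock and \(j\) is not. Every other
executed exchange forces a unit to be discarded. From an empty start, purchases
minus sales is at least the number of discards. The total gain is therefore at
most the number of clean exchanges. When \(n\) items are in stock, opportunities
for a clean exchange arrive at rate \(n(m-n)\). Every online policy thus has
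\(G\le m^2/4\).

Now fix \(\delta>0\). A clairvoyant policy serves an exchanger \((i,j)\) arriving
at time \(t\) if three conditions hold: no other exchanger arrives within
distance \(2\delta\) of \(t\), a seller of \(i\) arrives in \((t-\delta,t)\), and
a buyer of \(j\) arrives in \((t,t+\delta)\). It buys, exchanges, and sells, for
a gain of one. These time windows are disjoint, so it never holds more than one
unit. Its gain rate is
\[
m(m-1)\,e^{-4\delta m(m-1)}\bigl(1-e^{-\lambda\delta}\bigr)^2.
\]
Let \(\lambda\to\infty\), then \(\delta\to0\), and then \(m\to\infty\).
\end{proof}

For general \(C\), no online policy guarantees more than \(C/(C+1)\) of \(\OPT\),
already with one item~\cite[Theorem~2.3]{Cohen26}. The optimal ratio in arc
markets is therefore \(1-\Theta(1/C)\).

\section{Uniform rationing in XOS markets}
\label{sec:xos}

Throughout this section, \(f\) is a strictly positive balanced flow on all
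orders. Let \(x_j=\sum_{S\ni j}f_S\) be the rate of bundle orders that contain
\(j\), sales included.

\subsection{The ledger and its vacancies}

Fix an admissible pair on \(\{0,\ldots,B\}\). The \emph{ledger} \(X\) is a copy
of the inventory process of the local rule. It receives the real purchase and
exchange orders, but ignores bundle orders. In their place, independent private
clocks send it the sale \((j,0)\) at rate \(x_j\). When the ledger accepts such a
sale, we say that it \emph{releases} a unit of \(j\).

These arc rates are balanced. The ledger is a Markov chain on its own, and it is
irreducible by Lemma~\ref{lem:flux}(c). Its unique stationary distribution is
therefore \(\Pi\).

Set aside \(B\) physical slots for each item \(j\). Of these, \(X_j\) hold units
that are recorded on the ledger. The other \(B-X_j\) slots are \emph{vacancies}.
A vacancy is \emph{open} if it is empty and \emph{covered} if it holds an
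unrecorded unit. Purchase and exchange orders that the ledger rejects are
declined. When it accepts \((i,j)\) with \(j\ne0\), choose a vacancy of \(j\)
uniformly at random.
\begin{itemize}
\item If the vacancy is open, execute the order and record the incoming unit in
that slot. If \(i\ne0\), the slot that held the outgoing unit becomes an open
vacancy.
\item If the vacancy is covered, decline the order and record the unit that
covers it. If \(i\ne0\), strike one unit of \(i\) from the ledger, so that its
slot becomes a covered vacancy.
\end{itemize}
In both cases the vacancy moves from \(j\) to \(i\) and keeps its status, or
disappears if \(i=0\). Each release creates a vacancy. The two rules below differ
in how they treat releases and bundle orders.

Follow one vacancy. The pair consisting of \(X\) and the location of the vacancy
is a Markov chain on \(\{(\eta,j):\eta_j<B\}\), killed when the vacancy
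disappears. Its rate matrix \(A\) does not depend on the status of any vacancy.
In every state, a purchase of \(j\) kills the chain at a positive rate. So \(A\)
is strictly diagonally dominant with negative diagonal. It is invertible, and it
remains so after subtracting a nonnegative diagonal matrix.

Take any stationary distribution of a fill rule built on the ledger. Let
\(\nu(\eta,j)\) be the expectation of \(\mathbf1\{X=\eta\}\) times the number of
vacancies of \(j\). Define \(\nu^{\op}\) and \(\nu^{\cv}\) in the same way for
open and covered vacancies. Let \(s(\eta,j)\) be the rate of releases of \(j\)
that lead to ledger state \(\eta\). Then
\begin{equation}
\nu(\eta,j)=\Pi(\eta)(B-\eta_j),\qquad
s(\eta,j)=x_j\,\Pi(\eta)\,\frac{J(\eta_j+1)}{\pi_{\eta_j}}.
\label{eq:births}
\end{equation}
Each vacancy moves according to \(A\), and the expected number of vacancies in
each state \((\eta,j)\) is constant in time. As row vectors, therefore,
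\begin{equation}
\nu A+s=0.
\label{eq:vacancy}
\end{equation}
The same count applies to the vacancies of one status, with \(s\) replaced by
the net rate at which they arise through releases and changes of status. This
uses only linearity of expectation, so correlations caused by bundles play no
role.

\begin{lemma}
\label{lem:open}
If \(\nu^{\op}=q\nu\) for a constant \(q\), then every purchase order and every
exchange order is executed with probability \(q\alpha\).
\end{lemma}

\begin{proof}
The ledger accepts with probability \(\alpha\), using only \(X\) and fresh
randomness. Given \(X=\eta\), the chosen vacancy of \(j\) is open with
probability \(\nu^{\op}(\eta,j)/\nu(\eta,j)=q\).
\end{proof}

\subsection{One slot per item}

\begin{proposition}
\label{prop:one-slot}
With capacity one, there is a \((3-2\sqrt2)\)-uniform fill rule for all orders.
\end{proposition}

\begin{proof}
Use the Bernoulli pair with parameter \(\rho\). A released unit stays in its
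slot, so new vacancies are covered. A bundle order receives each requested item
whose slot is a covered vacancy, and that vacancy becomes open.

Let \(\Lambda\) be the diagonal matrix with entry \(x_j\) at \((\eta,j)\). Since
\(J(1)/\pi_0=\rho\), equations~\eqref{eq:births} and~\eqref{eq:vacancy} give
\(s=\rho\,\nu\Lambda\) and \(\nu A=-\rho\,\nu\Lambda\). A covered vacancy of
\(j\) is opened at rate \(x_j\), so
\[
\nu^{\cv}(A-\Lambda)+s=0.
\]
Because \(\nu(A-\Lambda)=-(1+\rho)\nu\Lambda\), the vector
\(\frac{\rho}{1+\rho}\nu\) solves this equation. It is the only solution, since
\(A-\Lambda\) is invertible. Hence
\[
\nu^{\cv}=\frac{\rho}{1+\rho}\,\nu,\qquad \nu^{\op}=\frac1{1+\rho}\,\nu.
\]
By Lemma~\ref{lem:open}, purchases and exchanges are executed with probability
\(\rho(1-\rho)/(1+\rho)\). A requested item is delivered when its slot is a
covered vacancy, which has the same probability \((1-\rho)\cdot\rho/(1+\rho)\).
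At \(\rho=\sqrt2-1\), this equals \(3-2\sqrt2\).
\end{proof}

\subsection{Large capacities}

With more storage, we move released units to a separate \emph{shelf} for the
buyers. One might do so whenever the shelf has room. The status of a new vacancy
would then be correlated with the ledger, and so with its later route, and fill
probabilities could differ between arcs. We remove this correlation by
consulting a counter that also registers dummy releases.

\begin{proposition}
\label{prop:shelf}
For every admissible pair on \(\{0,\ldots,B\}\) and every integer \(H\ge1\), there
is an \(\alpha H/(H+1)\)-uniform fill rule for all orders with capacity \(B+H\).
\end{proposition}

\begin{proof}
Item \(j\) has a shelf holding \(Y_j\) units and a counter \(Z_j\), with
\(0\le Y_j\le Z_j\le H\). Three kinds of events affect them.
\begin{itemize}
\item At a release of \(j\) with \(Z_j<H\), move the unit to the shelf and
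increase both \(Y_j\) and \(Z_j\) by one. The new vacancy is open. If \(Z_j=H\),
leave the unit in place, so that the new vacancy is covered.
\item At rate \(x_j\bigl(1-J(X_j+1)/\pi_{X_j}\bigr)\), a dummy event replaces
\(Z_j\) by \(\min\{Z_j+1,H\}\). This rate is nonnegative by
Lemma~\ref{lem:flux}.
\item A bundle order containing \(j\) receives a unit from the shelf if
\(Y_j>0\). Each of \(Y_j\) and \(Z_j\) decreases by one if it is positive.
\end{itemize}
These events preserve \(0\le Y_j\le Z_j\le H\).

Fix \(j\). The pair \((X,Z_j)\) is a Markov chain on its own. It can reach the
zero state from every state, so its stationary distribution is unique. We claim
that this distribution is \(\Pi\otimes u\), where \(u\) is uniform on
\(\{0,\ldots,H\}\).

Let \(u^+\) and \(u^-\) be the images of \(u\) under the maps
\(z\mapsto\min\{z+1,H\}\) and \(z\mapsto\max\{z-1,0\}\). Then \(u^++u^-=2u\). If
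no event changed the counter, the ledger's transitions would preserve
\(\Pi\otimes u\). By~\eqref{eq:births}, the releases of \(j\) and the dummy events
that end in ledger state \(\eta\) have total rate
\[
s(\eta,j)+x_j\Bigl(1-\frac{J(\eta_j+1)}{\pi_{\eta_j}}\Bigr)\Pi(\eta)
=x_j\Pi(\eta).
\]
This includes the case \(\eta_j=B\), where \(J(B+1)=0\). Bundle orders that
contain \(j\) and find ledger state \(\eta\) also have rate \(x_j\Pi(\eta)\). The
net flow of probability into \((\eta,z)\) is therefore
\[
x_j\Pi(\eta)\bigl(u^+(z)-u(z)\bigr)+x_j\Pi(\eta)\bigl(u^-(z)-u(z)\bigr)=0,
\]
which proves the claim.

Put \(q=H/(H+1)\). By the claim, a release finds \(Z_j<H\) with probability \(q\),
whatever the ledger state. Open vacancies are thus created at the rates \(qs\),
and no vacancy changes status. Hence \(\nu^{\op}A+qs=0\). Comparing
with~\eqref{eq:vacancy} gives \(\nu^{\op}=q\nu\). By Lemma~\ref{lem:open},
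purchases and exchanges are executed with probability \(q\alpha\).

Finally, units reach shelf \(j\) at rate \(qx_j\sum_nJ(n)=q\alpha x_j\) and leave
it at rate \(x_j\Pr[Y_j>0]\). These rates agree in steady state. So every request
for \(j\) is met with probability \(q\alpha\).
\end{proof}

\subsection{The guarantee and an upper bound}

\begin{theorem}[XOS markets]
\label{thm:xos}
In every XOS market with capacity \(C\ge1\), there are a fill rule and a
hidden-stock equilibrium with static common prices such that
\[
G\ge\max\Bigl\{3-2\sqrt2,\ 1-\frac{16}C\Bigr\}\,\LP.
\]
For \(C=1\), no online policy can guarantee more than \(97/390\) of \(\OPT\), even
when the XOS buyers are additive.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:one-slot} and Lemma~\ref{lem:prices} give the first term.
For the second, assume \(C>16\), and take \(H=\lceil C/4\rceil-1\) and
\(B=C-H\ge3C/4\). Lemma~\ref{lem:tent} and Proposition~\ref{prop:shelf} give a
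\(\beta\)-uniform rule with
\[
\beta\ge\Bigl(1-\frac{12}C\Bigr)\Bigl(1-\frac4C\Bigr)\ge1-\frac{16}C.
\]
Apply Lemma~\ref{lem:prices} again. Letting \(C\to\infty\) also shows that
\(\OPT=\LP\).

For the upper bound, give each item a seller type of cost \(1\) and rate \(1\).
Give each ordered pair of distinct items an exchanger type of value \(1\) and
rate \(1/m^2\). Add one additive buyer type of rate \(1\), with value
\(1+1/(64m)\) for each item. Serving everyone is feasible in~\eqref{eq:lp}, so
\(\LP\ge1-1/m+1/64\).

As in Theorem~\ref{thm:arc}, the total gain is at most \(V\), defined as the
number of clean exchanges plus \(1/(64m)\) times the number of units sold. Write
the fraction of stocked items as \(1/2+\theta\). We bound the drift of
\(V+\theta^3/3\) under any online policy.

Discards only decrease \(\theta^3\). Clean exchanges leave \(\theta\) unchanged and
occur at rate at most \(1/4-\theta^2\). Sellers arrive at total rate \(m\), and
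each raises \(\theta\) by at most \(1/m\). Since \(|\theta|\le1/2\), they
contribute at most \(\theta^2+1/m\). Selling \(dm\) units to a buyer lowers
\(\theta^3\) by at least \(d^3/4\), so buyers contribute at most
\[
\max_{d\ge0}\Bigl(\frac d{64}-\frac{d^3}{12}\Bigr)=\frac1{384}.
\]
As \(\theta\) is bounded, \(G\le1/4+1/384+1/m\). When \(m\to\infty\), the resulting
bound on the ratio tends to \((97/384)/(65/64)=97/390\).
\end{proof}

\begin{corollary}[Markets without exchangers]
\label{cor:no-exchange}
If no type can place an exchange order, there is a hidden-stock equilibrium with
static common prices and \(G\ge\frac{C}{C+1}\LP\).
\end{corollary}

\begin{proof}
Permit only purchases and bundles. Accept every purchase for which there is
room, and deliver every requested item that is in stock. Under a strictly
positive balanced flow, each stock is a birth--death chain with equal rates. As
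in the sampling policy of~\cite{Cohen26}, it is uniform on \(\{0,\ldots,C\}\) in
steady state. The rule is therefore \(C/(C+1)\)-uniform, and
Lemma~\ref{lem:prices} applies.
\end{proof}

\section{Visible stock: comparison and open directions}
\label{sec:visible}

We hid the stock to keep agents from redirecting their orders toward whatever is
available. A single-minded agent has nowhere to redirect its order.

\begin{theorem}[Single-minded agents]
\label{thm:visible}
In an arc market with single-minded types, the guarantee of
Theorem~\ref{thm:arc} holds with public stock, and the prescribed strategies are
optimal in every state. For \(C=1\), there are static common prices, prescribed
tie-breaking probabilities, and an opening stock with \(G\ge\LP/4\) under which
every order that finds stock and room is executed. After opening, only items of
price zero are discarded.
\end{theorem}

\begin{proof}
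A single-minded agent does best by ordering when \(v_k(o)+p\cdot\Delta^o>0\) and
by leaving when this quantity is negative, whatever the fill probability is. This
proves the first claim.

For the second, double the arrival rates of all buyer and seller types
in~\eqref{eq:lp}. Let \(y,p\) be optimal primal and dual solutions of the new
program, and let \(\LP'\ge\LP\) be its value. Post \(p\) in the original market.
An exchanger of type \(k\) orders with probability \(y_{ko}/\gamma_k\), and a
buyer or seller with probability \(y_{ko}/(2\gamma_k)\). By (CS), these are best
responses. Discard a stocked unit of \(j\) at rate \(z_j(y)/2\), and execute every
order that finds stock and room.

Exchanges are now attempted at the rates \(f(y)\), and purchases and sales at half
of those rates. This is exactly the chain of the Bernoulli rule with
\(\rho=1/2\) under the flow \(f(y)\), since that rule accepts feasible purchases
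and sales with probability \(1/2\). Draw the opening stock from \(\Pi\). Exchange
orders then succeed with probability \(1/4\), and all other orders with
probability \(1/2\). Each type trades at rate \(y_{ko}/4\), so \(G=\LP'/4\).
\end{proof}

\begin{remark}[Vehicle sharing with finite parking]
Let the items be stations with \(C\) docks each, let the agents be single-minded
riders with instantaneous rides, and let the opening stock be the fleet. The
fleet size is conserved, so \(\Pi\) is a mixture of stationary distributions with
fixed fleet sizes. For at least one fleet size, the local rule with fares
\(p_i-p_j\) therefore earns at least \(\max\{1/4,1-9/(C+2)\}\,\LP\), however many
stations there are.
\end{remark}

For general agents the stock can also be public, at the cost of prices that
depend on it. This is a standard consequence of dynamic programming once the
gain bounds are known.

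\begin{corollary}
\label{cor:potential}
In every XOS market there is a nondecreasing function \(\Phi\) on
\(\{0,\ldots,C\}^M\) with the following property. Let each agent see the stock
\(n\) and choose any of its trades whose requested items are available. Discard
any overflow, and pay the agent \(\Phi(n')-\Phi(n)\), where \(n'\) is the new
stock. From an empty start and under any nonanticipatory tie-breaking, \(G\)
satisfies the bound of Theorem~\ref{thm:xos}, and that of Theorem~\ref{thm:arc}
in an arc market.
\end{corollary}

\begin{proof}
At each arrival, let a planner choose an available trade, or no trade, and then
discard units. This is a finite Markov decision process in which every stock
vector can be reached from every other. By the average-reward optimality
equation for communicating processes~\cite[Chapters~8--9]{Puterman94}, there is
a function \(\Phi\) such that
\[
G^*+\Bigl(\sum_k\gamma_k\Bigr)\Phi(n)
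=\sum_k\gamma_k\max_{o,n'}\bigl\{v_k(o)+\Phi(n')\bigr\},
\]
where \(G^*\) is the optimal online gain. The maximum is over available trades
\(o\), including no trade, and stock vectors \(n'\le n+\Delta^o\). The right side
is nondecreasing in \(n\), so \(\Phi\) is too, and it suffices to discard only
overflow. The agents' total utility then accrues at rate \(G^*\) in every state.
Payments telescope to a bounded amount, so \(G=G^*\). Finally, \(G^*\) is at least
the gain of the mechanisms above.
\end{proof}

The table collects the guarantees for static common prices. A star marks a ratio
that no online policy can improve.
\begin{center}
\begin{tabular}{llcc}
Agents & Stock & \(C=1\) & General \(C\)\\
\hline
Sellers and XOS buyers~\cite{Cohen26} & visible & \(1/2\,^*\) & \(1/2\)\\
Sellers and XOS buyers & hidden & \(1/2\,^*\) & \(C/(C+1)\,^*\)\\
Single-minded arc types & visible & \(1/4\,^*\) & \(1-9/(C+2)\)\\
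Arc types & hidden & \(1/4\,^*\) & \(1-9/(C+2)\)\\
Arc types and XOS buyers & hidden & \(3-2\sqrt2\) & \(1-16/C\)
\end{tabular}
\end{center}

\paragraph*{Open directions.}
First, we do not know whether static common prices earn a constant fraction in
trading networks when agents with several options see the stock. The prices of
Corollary~\ref{cor:potential} depend on the whole inventory and may need
exponential space.

Second, our exchanges are one for one. Is the storage needed for a fixed
fraction of the gain still independent of the network when a trade may combine
a bounded number of inputs and outputs?

Third, the optimal ratio for XOS markets with one slot lies between
\(3-2\sqrt2\approx0.172\) and \(97/390\approx0.249\). Its value remains open, as
does the efficient computation of the equilibrium in Theorem~\ref{thm:xos}.

\end{document}
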